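# Target assignment under limited communication: completion time and the distance to connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ robots with speed $v$ and communication range $r$ must occupy $n$ known targets in a convex environment. The robots share a clock and a coordinate frame, but do not know each other's positions and need not start connected. They communicate every $\tau\le r/v$ time units, with no limit on message length or local computation. We give a distributed algorithm that finishes in time $O((b+\kappa+\lambda+r)/v)$. Here $b$ is the optimal bottleneck assignment cost, $\kappa$ is the least displacement that makes the target set connected, and $\lambda$ accounts for radio delay. The bound is optimal among deterministic algorithms, up to an absolute constant factor and an additive $O(r/v)$, in two senses. An algorithm that certifies completion needs this much time on every instance. An arbitrary algorithm needs it either on the given instance or after a single robot is relocated. The constants do not depend on the number of robots, their density, or the dimension.

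## I. Introduction

Suppose that $n$ robots are to take up a formation described by $n$ target points, and that any robot may take any point. A planner who sees all the robots can finish in time $b/v$, where $v$ is their speed and $b$ is the longest trip in an optimal bottleneck assignment. Suppose instead that each robot knows only its own position and the targets, and can talk only to robots within distance $r$. How much longer does the task take?

Smith and Bullo [1] posed this problem without any connectivity assumption. For a sparse cube $[0,\ell]^d$ they obtained the worst-case time $\Theta(n^{(d-1)/d}\ell)$ within a class of algorithms in which every robot always heads for a target. They later treated dense environments and the class of monotonic algorithms [2]. Yu, Chung and Voulgaris [3] obtained constant-factor guarantees for expected total distance on random instances. Bai et al. [4] studied rendezvous-based and tour-based strategies for a related visiting problem.

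The time lower bounds in [1], [2] concern restricted classes of algorithms and the worst instance in an environment. They do not say what is possible for a given formation. For example, the robots can always meet at one point and plan there, in time $O((b+\operatorname{diam}Q)/v+\tau)$, where $Q$ is the target set and $\tau$ the communication period. This is very slow when a large formation needs only a small correction.

A separate line of work concerns moving points until they form a connected network. Demaine et al. [5] introduced the problem of minimizing the largest such movement. Berman, Demaine and Zadimoghaddam [6] gave a constant-factor approximation in graphs. These algorithms are centralized. Engin and Isler [7] considered unknown positions with one initially active robot, and obtained competitive ratios that grow with parameters of the configuration.

In this paper we show that the movement problem of [5], applied to the *targets*, governs the time complexity of distributed assignment. We work with deterministic synchronous algorithms, unrestricted messages and computation, and $v\tau\le r$. Theorem 3.1 identifies the time as $(b+\kappa+\lambda)/v$, up to an absolute factor and an additive $O(r/v)$. The lower bound holds on every instance for algorithms that certify completion. For all other algorithms it holds within one relocated robot of every instance. One consequence is that a connected formation with hop diameter $H$ can be reached in time $O((b+r)/v+\tau H)$, however disconnected the robots are initially.

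Each direction has its own difficulty. For the lower bound (Section IV), robots can carry messages, signal by silence, and serve in different relay paths at different times. We prove that all of this gains only a constant factor over one static network. For the upper bound (Section V), there may be no robots to spare. If the targets lie on a line at spacing exactly $r$, then building the network looks as hard as the assignment itself. We prove that along every shortest path from a fixed root through a neighborhood of the targets, the shortage of robots is bounded independently of the length of the path. A local rule then closes all the gaps.

## II. Background

### A. Notation

The environment $\mathcal E\subseteq\mathbb R^d$ is closed and convex. A *configuration* is an $n$-tuple of points of $\mathcal E$, not necessarily distinct. It is *connected* if its $r$-disk graph is connected, where this graph joins points at distance at most $r$. The target set $Q\subset\mathcal E$ has $n$ distinct points. We write $|S|$ for cardinality and $\operatorname{len}I$ for the length of an interval. Constants in $O(\cdot)$ are absolute unless stated otherwise.

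### B. Bottleneck assignment and movement to connectivity

For a configuration $P=(p_1,\dots,p_n)$, let
$$b(P)=\min_{\pi}\max_i\|p_i-\pi(i)\|,$$
where $\pi$ ranges over bijections from $\{1,\dots,n\}$ to $Q$. The *distance to connectivity* of $Q$ is
$$\kappa=\min\{b(W): W\text{ is a connected configuration}\}.$$
This is the Euclidean form of the ConMax objective of [5].

### C. Distances near the targets

For $\rho>0$, let $N_\rho$ be the set of points of $\mathcal E$ within distance $2\rho$ of $Q$. Let $g_\rho(z,z')$ be the length of a shortest path from $z$ to $z'$ inside $N_\rho$, or $\infty$ if there is no path. Since $N_\rho$ is a finite union of compact convex sets, shortest paths exist within each component. The quantity
$$D_\rho=\max_{q,q'\in Q}g_\rho(q,q')$$
is nonincreasing in $\rho$.

## III. Problem formulation

There are $n$ point agents with unique identifiers (UIDs). They move in $\mathcal E$ with speed at most $v$, and collisions are ignored. Each knows $\mathcal E$, $Q$, $r$, $v$, $\tau$, the time, and its own position.

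Communication rounds occur at times $\tau,2\tau,\dots$. In each round every agent broadcasts a message, computed from what it knew before that round, to all agents within distance $r$. Message length and local computation are unrestricted; Section V-C treats short messages. We assume
$$\theta:=\frac r{v\tau}\ge1.$$
Thus $\theta$ is the ratio of the speed of a relayed message to the speed of an agent.

An *algorithm* determines each agent's motion and messages from its UID, its initial position, the common data, and the messages it has received. We take these rules to be defined for every message history, so an algorithm can also be run with an agent absent. The *completion time* $T_A(P)$ of algorithm $A$ from configuration $P$ is the first time from which the agents remain at distinct targets forever. This is the full knowledge target assignment problem of [1].

An algorithm is *certifying* if agents can announce completion, subject to two conditions: no announcement precedes completion, and none is made when an agent is absent. We write $T_A^{\rm cert}(P)$ for the time of the first announcement.

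Define
$$\lambda=\inf\{\rho>0:D_\rho\le\theta\rho\},\qquad \Phi(P)=b(P)+\kappa+\lambda+r.$$
The condition $D_\rho\le\theta\rho$ says that a signal of speed $r/\tau$ can pass between any two targets, inside $N_\rho$, in time $\rho/v$. For $x\in Q$, let $P_x$ be $P$ with the initial position of agent 1 changed to $x$.

**Theorem 3.1 (Time complexity of target assignment).** *In the model above there is an absolute constant $C$ such that the following hold for every target set $Q$ and every configuration $P$.*

*(i) The Backbone Assignment algorithm of Section V is certifying, ends in an optimal bottleneck assignment for $P$, and announces by time $C\Phi(P)/v$.*

*(ii) Every certifying algorithm $A$ satisfies*
$$T^{\rm cert}_A(P)\ge\frac{\Phi(P)}{Cv}-\frac rv.$$

*(iii) Every algorithm $A$ satisfies*
$$\max\Big\{T_A(P),\ \max_{x\in Q}T_A(P_x)\Big\}\ge\frac{\Phi(P)}{Cv}-\frac rv.$$
*Moreover $\Phi(P_x)\le3\Phi(P)$ for all $x\in Q$, so the same maximum for Backbone Assignment is at most $3C\Phi(P)/v$.*

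**Remark 3.2 (The two senses of optimality).** Statement (ii) is instance optimality in the sense of Fagin, Lotem and Naor [8]. Statement (iii) is a local minimax bound. In both, $A$ may be designed for the particular pair $P,Q$. Some qualification of this kind is necessary, because the rule "agent $i$ goes to $\pi(i)$" finishes in time $b(P)/v$ whenever the fixed bijection $\pi$ happens to be optimal for $P$.

**Remark 3.3 (Slow and fast communication).** We have $\kappa\le\operatorname{diam}Q$ and $\operatorname{diam}Q/\theta\le\lambda\le\operatorname{diam}Q$. For bounded $\theta$, the theorem therefore says that meeting at one point is optimal in the senses above. For large $\theta$, the optimal time can be smaller by an arbitrarily large factor.

## IV. Relay chains and lower bound analysis

In this section we extract a geometric object from any fast algorithm and use it to prove statements (ii) and (iii).

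### A. Chains

**Definition 4.1 (Chains and linking).** A *$\rho$-chain* with $k$ hops consists of points $w_0,\dots,w_k\in\mathcal E$ and distinct targets $a_0,\dots,a_k$ such that
$$\|w_j-w_{j-1}\|\le r\quad(1\le j\le k),\qquad \|w_j-a_j\|\le\rho\quad(0\le j\le k).$$
It *links* a target $x$ to a target $o$ if $\|w_0-x\|\le\rho$ and $\|w_k-o\|\le\rho$. The set $Q$ is *$\rho$-linked to $o$* if every target is linked to $o$ by some $\rho$-chain.

If $\rho\ge r$, the segments $w_{j-1}w_j$, $w_ja_j$, $xw_0$ and $w_ko$ all lie in $N_\rho$. Hence
$$g_\rho(a_i,a_j)\le r|i-j|+2\rho,\qquad g_\rho(x,o)\le rk+2\rho.\tag{1}$$

Taking simple paths in an optimal connected configuration shows that $Q$ is $\kappa$-linked to each of its targets. The converse is less clear, because different chains may move the same target in different directions. We prove it in Section V-A, independently of the rest of this section.

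**Theorem 4.2 (Linking implies connectivity).** *If $\rho\ge r$ and $Q$ is $\rho$-linked to some target, then $\kappa\le1800\rho$.*

The next lemma is a geometric version of the causal-chain argument of distributed computing [9]. It also accounts for information conveyed by a missing message.

**Lemma 4.3 (Influence yields a chain).** *Consider two executions of an algorithm whose initial conditions differ only in that agent $i_0$ is absent from the second. Suppose that in the first execution the agents occupy distinct targets at time $T$. Let $i$ be either $i_0$ or an agent that receives different messages in the two executions by time $T$.*

*Then there is a $vT$-chain with $k\le T/\tau$ hops in which $w_0$ is the initial position of $i_0$, and $a_0,a_k$ are the targets occupied by $i_0,i$ at time $T$ in the first execution.*

*Proof.* Set $t(i_0)=0$. For any other agent $j$, let $t(j)$ be the time of the first round in which it receives different messages in the two executions, or $\infty$ if there is none. Up to and including time $t(j)$, such an agent has the same positions and sends the same messages in both executions. Whenever $t(j)<\infty$, let $u(j)$ be the position of agent $j$ at time $t(j)$.

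Suppose $0<t(j)<\infty$. The difference observed by $j$ must be caused by an agent $j'$ with $t(j')<t(j)$ that is within range of $j$, at time $t(j)$, in at least one execution. In that execution $j'$ was at $u(j')$ at time $t(j')$. Therefore
$$\|u(j)-u(j')\|\le r+v\,(t(j)-t(j')).$$

Tracing back from $i$ gives distinct agents $i_0,\dots,i_k=i$, with times $0=t_0<\dots<t_k\le T$ and positions $u_0,\dots,u_k$, such that consecutive terms satisfy this inequality. The times are multiples of $\tau$, so $k\le T/\tau$.

Put $w_0=u_0$. Obtain $w_j$ by moving from $w_{j-1}$ toward $u_j$ through the distance $\min\{r,\|u_j-w_{j-1}\|\}$. Then
$$\|w_j-u_j\|\le\|w_{j-1}-u_{j-1}\|+v(t_j-t_{j-1}),$$
so $\|w_j-u_j\|\le vt_j$. Let $a_j$ be the target occupied by $i_j$ at time $T$ in the first execution. These targets are distinct, and $\|u_j-a_j\|\le v(T-t_j)$. Thus $\|w_j-a_j\|\le vT$. ∎

### B. Lower bound on completion time

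*Proof of Theorem 3.1(ii) and (iii).* In each case let $T$ be the left side of the claimed inequality, and assume it is finite. Then $b(P)\le vT$. We first find a target $o$ to which every target is linked by a $vT$-chain with at most $T/\tau$ hops.

For (ii), let $i$ announce at time $T$, and let $o$ be its target. Given $x\in Q$, let $i_0$ be the agent at $x$ at time $T$. No announcement is made when $i_0$ is absent. Hence either $i=i_0$, or removing $i_0$ changes the messages that $i$ receives by time $T$. Lemma 4.3 links $x$ to $o$.

For (iii), run $A$ from $P$ with agent 1 absent. Some target $o$ is vacant at time $T$. Given $x\in Q$, let $i$ be the agent at $o$ at time $T$ in the execution from $P_x$. Either $i=1$, or $i$ has different positions in these two executions and has therefore received different messages. Lemma 4.3, with $i_0=1$, again links $x$ to $o$.

Now put $\rho=\max\{vT,r\}$. Theorem 4.2 gives $\kappa\le1800\rho$. By (1), every target $x$ satisfies
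$$g_\rho(x,o)\le rT/\tau+2\rho\le3\theta\rho.$$
Thus $D_{6\rho}\le D_\rho\le6\theta\rho$, and $\lambda\le6\rho$. Adding the four terms gives $\Phi(P)\le1808\,(vT+r)$, which proves both lower bounds.

Finally, fix an optimal assignment for $P$ and a target $x$. A simple path in an optimal connected configuration gives distinct targets $x=a_0,\dots,a_k$, where $a_k$ is the target of agent 1 and consecutive targets are at most $r+2\kappa$ apart. In $P_x$, assign agent 1 to $a_0$, and reassign the agent of $a_j$ to $a_{j+1}$ for each $j<k$. This gives $b(P_x)\le b(P)+r+2\kappa$, and hence $\Phi(P_x)\le3\Phi(P)$. ∎

## V. The Backbone Assignment algorithm

The algorithm tries the scales $\rho=r,2r,4r,\dots$ in successive phases. In each phase all agents compute the same tree of tracks from $Q$. Each agent moves to a nearby track, and the agents on a track move toward its base until the gaps close. They then test whether the resulting network contains everyone.

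To describe a phase, fix a root target $o$ and a scale $\rho\ge r$ with $D_\rho<\infty$. **From here through Lemma 5.3, $\rho$ is the unit of length**, so $r\le1$. Write $N=N_\rho$ and $g=g_\rho$, and call $f(z)=g(o,z)$ the *level* of $z$.

**Tracks.** List the targets by nonincreasing level, $L_1\ge\dots\ge L_n$. Let $\gamma_i:[0,L_i]\to N$ be a unit-speed shortest path from $o$ to the $i$th target, so that $f(\gamma_i(t))=t$. All agents break ties in the same way. Process $i=1,\dots,n$ as follows.

1. Call $t\in[0,L_i]$ *blocked* by a previously kept index $j$ if $t\ge s_j+340$ and $g(\gamma_i(t),\gamma_j(t))\le340$. The blocked levels form a closed set. Let $s_i$ be the largest one, or $0$ if there is none.
2. *Keep* $i$ if $L_i-s_i\ge720$.
3. If $i$ is kept and $s_i=0$, its *track* is $\gamma_i$. If $i$ is kept and $s_i>0$, choose as its *parent* an index $j$ that blocks $s_i$. Its track is then a shortest path from $\gamma_j(s_i)$ to $\gamma_i(s_i)$, called the *connector*, followed by $\gamma_i|_{[s_i,L_i]}$.

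The first point of a track is its *base*, and arclength from the base is the *coordinate* on the track. The *trunk* consists of $o$ and all the tracks, each with its last 720 units removed. The *catchment* of track $i$ is
$$U_i=\{z\in N:\ s_i+340<f(z)<L_i,\ \ g(z,\gamma_i(f(z)))\le170\}.$$

Set $\delta=r/\lceil\theta\rceil$. Then $v\tau/2\le\delta\le v\tau$, and $r$ is a multiple of $\delta$. Also set
$$K_1=\Big\lceil\frac{700}\delta+\frac{L_1+340}r\Big\rceil+1,\qquad K_2=\Big\lceil\frac{10L_1}r\Big\rceil+3.$$

> **One phase, for an agent with initial position $p$.**
>
> 1. *Deploy.* If $p\in U_i$, join track $i$, at the coordinate of $\gamma_i(f(p))$ rounded down to a multiple of $\delta$. Otherwise join no track: go to a nearest trunk point if $p$ is within distance 1 of $Q$, and stay still if it is not. The time allotted is that needed to travel 1800 units, rounded up to a multiple of $\tau$.
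> 2. *Pull.* For $K_1$ rounds, each agent that joined a track broadcasts its track, coordinate $y$ and UID. It then moves to coordinate $y-\delta$ unless one of the following holds: $y=0$; it hears an agent of its track with coordinate in $[y-r,y)$; or it hears one with coordinate $y$ and a smaller UID.
> 3. *Collect.* Stand still. Starting with only the agent's own record (UID and initial position), broadcast all known records for $K_2$ rounds.
> 4. *Confirm.* Stand still for $K_2$ more rounds. An agent that ended step 3 with $n$ records broadcasts this table, and agents that receive it forward it. Nothing else is sent.
> 5. *Return.* Go back to $p$, in the time allotted to steps 1 and 2. An agent without the table starts the next phase. An agent with the table computes an optimal bottleneck assignment by a common rule, goes to its target, and announces $b(P)/v$ time units after the return period ends.

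*Backbone Assignment* uses the lexicographically first target as root. It runs this phase at the scales $r,2r,4r,\dots$, skipping every scale $\rho$ with $D_\rho>\theta\rho$.

### A. Correctness of Backbone Assignment

We begin with the properties that follow from the construction alone.

**Lemma 5.1 (Backbone properties).**

*(i) The catchments are pairwise disjoint.*

*(ii) Each base is $o$ or lies on the trunk portion of the parent track.*

*(iii) Every target is within distance 1780 of the trunk.*

*(iv) Every point of a track is reached from $o$ along at most $1+L_1/340$ tracks, each the parent of the next, by a path of length at most $2L_1$.*

*Proof.* (i) If $z\in U_i\cap U_j$ with $j<i$, then $j$ blocks the level $f(z)>s_i$. This contradicts the choice of $s_i$.

(ii) If $j$ is the parent of $i$, then $s_j+340\le s_i\le L_i-720\le L_j-720$.

(iii) Every track point is within 720 of the trunk, which settles the kept targets. If $i$ is not kept, the $i$th target is within 720 of $\gamma_i(s_i)$. That point is $o$ or is within 340 of a track point.

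(iv) Follow the ancestors of the track. The pieces along the paths $\gamma_j$ cover consecutive ranges of levels, so their total length is at most $L_1$. The starting level rises by at least 340 from parent to child. Hence there are at most $L_1/340$ connectors, each of length at most 340. ∎

The next lemma is the central step. Its error term does not grow with the length of the path. The idea is that chains which stay near the path supply it with targets, while a chain which leaves it reveals extra targets that compensate for a shortage.

**Lemma 5.2 (Supply along a shortest path).** *Suppose that $Q$ is 1-linked to $o$ and $b(P)\le1$. Let $\gamma:[0,L]\to N$ be a unit-speed shortest path starting at $o$. For all $0\le s\le t\le L$, at least $(t-s-16)/r$ agents have initial positions $p$ with*
$$s<f(p)<t,\qquad g(p,\gamma(f(p)))\le170.$$

*Proof.* Define $h(z)=g(z,\gamma(\min\{f(z),L\}))$. With respect to $g$, the function $f$ is 1-Lipschitz and $h$ is 2-Lipschitz. Also $h$ vanishes on $\gamma$.

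Every $z\in N$ is within $g$-distance 2 of a target. A chain from that target to $o$ gives, by (1), distinct targets $a_0,\dots,a_k$ with
$$g(z,a_0)\le4,\qquad f(a_k)\le2,\qquad g(a_i,a_j)\le r|i-j|+2.\tag{2}$$
Call this sequence a *string at $z$*.

For $R>0$ and an interval $I\subseteq(2,L]$ of any type, define
$$S_R(I)=\{q\in Q:f(q)\in I,\ h(q)\le R\},\qquad \Delta_R(I)=\operatorname{len}I-r|S_R(I)|.$$
The *deficit* $\Delta_R$ is additive when an interval is partitioned. We show in three steps that $\Delta_{168}(I)<13$ for every $I$.

*Step 1. If $\Delta_R(I)>12$, then some string has an index $j$ with*
$$a_0,\dots,a_{j-1}\in S_R(I),\qquad h(a_j)>R,\qquad rj>R/2-6.$$

Let $\alpha<\beta$ be the endpoints of $I$. The function $u\mapsto\Delta_R(I\cap(-\infty,u))$ is zero at $\alpha$ and at least $\Delta_R(I)$ at $\beta$. It is continuous except for finitely many downward jumps, so it equals $\Delta_R(I)/2$ at some $u\in(\alpha,\beta)$. Put $I_-=I\cap(-\infty,u)$ and $I_+=I\cap(u,\infty)$. Since $\Delta_R(\{u\})\le0$, both $\Delta_R(I_-)$ and $\Delta_R(I_+)$ exceed 6.

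Take a string at $\gamma(u)$. Its last element has level at most 2, so it has a first element $a_j$ outside $S_R(I)$.

Suppose $f(a_j)\le\alpha$. Let $i\le j$ be least such that $a_i,\dots,a_{j-1}$ all lie in $S_R(I_-)$. Then $f(a_i)\ge u-4$. For $i=0$ this follows from (2). For $i>0$ it follows from $f(a_{i-1})\ge u$ and $g(a_{i-1},a_i)\le3$. Consequently
$$u-4-\alpha\le g(a_i,a_j)\le r(j-i)+2\le r|S_R(I_-)|+2,$$
which contradicts $\Delta_R(I_-)>6$. The same argument with $I_+$ excludes $f(a_j)\ge\beta$.

Thus $f(a_j)\in I$, and so $h(a_j)>R$. Finally, $R/2<g(\gamma(u),a_j)\le rj+6$.

*Step 2. If $\operatorname{len}I\le56$, then $\Delta_{112}(I)\le12$.*

Otherwise Step 1 gives $r|S_{112}(I)|>50$. Then $\Delta_{112}(I)<6$, a contradiction.

*Step 3. Every interval $J\subseteq(2,L]$ has $\Delta_{168}(J)<13$.*

Suppose not, and choose a counterexample $J$ with $|S_{168}(J)|$ least. Step 1 gives a string with $a_0,\dots,a_{j-1}\in S_{168}(J)$, $h(a_j)>168$ and $rj>78$. Let $m=\lfloor25/r\rfloor+1$, so that $25<rm\le26$ and $m<j$.

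By (2), the $m$ targets $a_{j-m},\dots,a_{j-1}$ are within $g$-distance 28 of $a_j$. They therefore have $h>112$, and their levels lie in
$$I=J\cap[f(a_j)-28,\ f(a_j)+28].$$
So they belong to $S_{168}(I)\setminus S_{112}(I)$, and Step 2 gives
$$\Delta_{168}(I)\le12-rm<-13.$$

The set $J\setminus I$ is a disjoint union of two intervals, possibly empty. Each has a smaller set $S_{168}$ than $J$ has, so each has deficit less than 13. Adding the three deficits gives $\Delta_{168}(J)<13$, a contradiction.

To finish, we may assume $t-s>16$. By Step 3, the set $S_{168}((s+2,t-1))$ has more than $(t-s-16)/r$ targets. An optimal assignment matches them to distinct agents at $g$-distance at most 1. These agents have level in $(s,t)$ and $h\le170$. ∎

We now show that a bounded shortage can be removed by bounded motion. Shifting points along a path to close a gap is a familiar device in centralized movement problems [5], [6]. Here the agents do it without knowing where the gaps are.

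**Lemma 5.3 (Pulling closes the gaps).** *Suppose that $Q$ is 1-linked to $o$ and $b(P)\le1$. After step 2, the agents that joined any given track satisfy the following: the first is at the base, consecutive coordinates differ by at most $r$, and the last is less than 720 from the end of the track. No agent travels more than 696 in step 2.*

*Proof.* Fix track $i$. Let $t_1\le\dots\le t_m$ be the initial levels of the agents in $U_i$, and put $t_0=s_i+340$ and $t_{m+1}=L_i$. At most $k-j-1$ of these agents have level strictly between $t_j$ and $t_k$. Lemma 5.2, applied to $\gamma_i$, gives
$$t_k-t_j\le(k-j-1)r+16\qquad(0\le j<k\le m+1).\tag{3}$$
Since $t_{m+1}-t_0\ge380$, we have $m\ge1$.

Let $y_1(\nu)\le\dots\le y_m(\nu)$ be the coordinates after $\nu$ pulling moves, with ties ordered by UID. Put $y_0(\nu)=-r$. All these numbers are multiples of $\delta$. The connector has length at most 340, so level $t_0$ has coordinate at most 680. Rounding changes a coordinate by less than $\delta\le r$. Thus (3) gives
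$$y_k(0)-y_j(0)\le(k-j)r+696\qquad(0\le j<k\le m).\tag{4}$$
It also shows that $y_m(0)$ is within 17 of the end of the track.

Define
$$y_k^*=\min_{0\le j\le k}\{y_j(0)+(k-j)r\}.$$
Then $y_1^*=0$ and $y_k^*=\min\{y_k(0),\,y_{k-1}^*+r\}$ for $k\ge1$. By (4), $0\le y_k(0)-y_k^*\le696$. Since $17+696<720$, it suffices to show that $y_k(K_1)=y_k^*$ for every $k$.

Agents whose coordinates differ by at most $r$ hear each other. The pulling rule therefore moves agent $k$ exactly when $y_k-y_{k-1}>r$. After such a move,
$$y_k(\nu+1)\ge y_{k-1}(\nu)+r.$$
Hence the order is preserved, and induction on $\nu$ shows that $e_k(\nu):=y_k(\nu)-y_k^*$ is nonnegative. We claim that
$$e_k(\nu)\le\max\{0,\ 696-\delta(\nu-1-y_k^*/r)\}.\tag{5}$$

This holds at $\nu=0$. If $y_k^*=y_k(0)$, which includes $k=0$, then $e_k$ is always zero. Otherwise $y_k^*=y_{k-1}^*+r$. If agent $k$ moves, then $e_k(\nu+1)=e_k(\nu)-\delta$. If it does not, then $e_k(\nu+1)\le e_{k-1}(\nu)$. In both cases (5) at $\nu$ implies (5) at $\nu+1$.

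Since $y_k^*\le L_1+340$, the right side of (5) vanishes at $\nu=K_1$. ∎

We now return to the original unit of length.

**Theorem 5.4 (Network formation).** *Let $\rho\ge r$. Suppose that $Q$ is $\rho$-linked to $o$ and $b(P)\le\rho$. After step 2 of the phase with scale $\rho$ and root $o$, the communication graph is connected and has hop diameter at most $K_2$. Every agent is within $1800\rho$ of its initial position.*

*Proof.* By (1), $D_\rho<\infty$, so the phase is defined. An agent that joins a track moves at most $171\rho$ in step 1 and $696\rho$ in step 2. By Lemma 5.1(iii), any other agent reaches the trunk after moving at most $1781\rho$. If there is no track, all agents are at $o$ and we are done.

Otherwise, consider an agent at coordinate $y$ of a track, where either it joined that track or it stands on the trunk portion of it. By Lemma 5.3, it is joined to the base agent by a sequence of agents with monotone coordinates and gaps at most $r$. In such a sequence with fewest hops, any two consecutive hops cover more than $r$. So at most $2y/r+1$ hops are needed.

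By Lemma 5.1(ii), this also applies to the base agent of a child track, viewed on its parent. Summing along the path in Lemma 5.1(iv), every agent is within
$$\frac{4L_1}r+1+\frac{L_1}{340\rho}\le\frac{5L_1}r+1$$
hops of an agent at $o$. Agents at $o$ are adjacent to one another, so the hop diameter is at most $K_2$. ∎

*Proof of Theorem 4.2.* Start one agent at each target and apply Theorem 5.4. The result is a connected configuration $W$ with $b(W)\le1800\rho$. ∎

### B. Time complexity of Backbone Assignment

*Proof of Theorem 3.1(i).* Consider any phase, whether or not the hypotheses of Theorem 5.4 hold. The communication graph is fixed during steps 3 and 4. An agent that collects $n$ records in step 3 is within $K_2$ hops of every agent, so its table reaches everyone in step 4.

Thus either all agents obtain the table or none does. In the first case they compute the same optimal assignment, and all have arrived when the announcement is made. If an agent is absent, no table is ever completed. Hence the algorithm is certifying.

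In a phase that is not skipped, $L_1\le D_\rho\le\theta\rho$. Therefore
$$\frac{\tau L_1}r\le\frac\rho v,\qquad \frac{\tau\rho}\delta\le\frac{2\rho}v,\qquad \tau\le\frac{\tau\rho}r\le\frac\rho v.$$
It follows that $\tau K_1$ and $\tau K_2$ are $O(\rho/v)$. So is the duration of the whole phase, apart from the final trip to the targets.

Let $\rho$ be the first scale with $\rho\ge\Phi(P)$. Then $\rho\le2\Phi(P)$. Since $\rho>\lambda$, this scale is not skipped. Since $\rho\ge\kappa$ and $\rho\ge b(P)$, Theorem 5.4 applies. The agents therefore obtain the table in this phase if they have not done so earlier. The phase durations are bounded by a geometric series with sum $O(\Phi(P)/v)$, and the final trip takes time $b(P)/v$. ∎

### C. Communication and computation

Only steps 3 and 4 use long messages. They can be avoided at an additive cost of $O(n\tau)$, a term that also appears in the upper bound of [1].

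**Corollary 5.5 (Short messages).** *Suppose each message may contain only a constant number of indices and one position or coordinate. Then there is a certifying algorithm that announces in time*
$$O\big((b(P)+\kappa+r)/v+n\tau\big).$$

*Proof.* We use the pipelining bound of Topkis [10]. In a fixed connected graph of diameter $H$ holding $n$ records, suppose each node broadcasts in every round one record it has not yet broadcast, whenever it has one. Then all nodes know all records after $n+H$ rounds.

Replace steps 3 and 4 by $2n$ such rounds. All agents obtain the table if the graph is connected, and none does otherwise. Start the doubling at $\rho=r+vn\tau$. Each phase still lasts $O(\rho/v)$, so the preceding proof gives total time $O(\Phi(P)/v+n\tau)$.

Finally, put $\rho_0=\kappa+r$. By (1),
$$D_{\rho_0}\le2\rho_0+nr\le\theta(2\rho_0+vn\tau).$$
Hence $\lambda\le2(\kappa+r)+vn\tau$. ∎

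The tracks do not depend on $P$ and can be computed before deployment. Doing so requires shortest paths in a union of balls within $\mathcal E$. We do not bound the cost of that computation.

### D. Connected formations and lattices

We conclude the analysis by evaluating the bound for two kinds of target set.

**Corollary 5.6 (Connected formations).** *If the $r$-disk graph of $Q$ is connected with hop diameter $H$, then Backbone Assignment finishes from every $P$ in time $O((b(P)+r)/v+\tau H)$.*

*Proof.* Here $\kappa=0$. For $\rho=r+v\tau H$ we have $D_\rho\le rH\le\theta\rho$, so $\lambda\le r+v\tau H$. ∎

Thus, once $b(P)\ge r+v\tau H$, the agents are within a constant factor of a planner who sees everything. The next example is the target set used for the lower bound in [1].

**Corollary 5.7 (Sparse lattices).** *Let $d\ge2$, $k\ge2$ and $n=k^d$. Let $Q$ be the centers of the $n$ equal subcubes of $\mathcal E=[0,\ell]^d$, and suppose $\ell/k\ge r$. Then, with constants depending only on $d$,*
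$$\kappa+\lambda+r\in\Theta\left(\min\Big\{\ell,\Big(\frac{\ell^d}{nr}\Big)^{1/(d-1)}\Big\}+\frac{\ell}{\theta}\right).$$

*Proof.* Write $\sigma=\ell/k$ and $\xi=(\sigma^d/r)^{1/(d-1)}$, so that $r\le\sigma\le\min\{\ell,\xi\}$. Two targets are at least $\ell/2$ apart, and $N_\rho=\mathcal E$ for $\rho\ge\sqrt d\,\sigma$. Hence
$$\frac{\ell}{2\theta}\le\lambda\le\sqrt d\,\Big(\sigma+\frac\ell\theta\Big).$$
It remains to show that $\kappa+r\in\Theta(\min\{\ell,\xi\})$.

For the upper bound, $\kappa\le\sqrt d\,\ell$ always holds, so assume $3\sqrt d\,\xi\le\ell$. Put $m=\lceil3\sqrt d\,\xi/\sigma\rceil\le k$, and group the subcubes into boxes with between $m$ and $2m$ subcubes per side. Place points at spacing $r$ along the segment from any target to $o$. A box contains at most $3\sqrt d\,m\sigma/r\le m^d$ of these points, so they can be matched to distinct targets in their own boxes. Thus $Q$ is $2\sqrt d\,m\sigma$-linked to $o$, and Theorem 4.2 gives $\kappa\in O(\xi)$.

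For the lower bound, put $\rho=\kappa+\sigma$. Connectivity requires $\sigma\le r+2\kappa$, so $\rho\le3\kappa+r$. We may assume $\rho\le\ell/8$. An optimal connected configuration then contains a simple path whose endpoints are at least $\ell/4\ge2\rho$ apart. The targets matched to its first $\lceil\rho/r\rceil$ points lie in a ball of radius $2\rho$. Such a ball contains at most $(5\rho/\sigma)^d$ targets. Hence $\rho/r\le(5\rho/\sigma)^d$, which gives $\rho\ge\xi/25$. ∎

For a planar lattice the completion time is therefore
$$O\Big(\frac{b(P)}v+\frac1v\min\Big\{\ell,\frac{\ell^2}{nr}\Big\}+\frac{\tau\ell}r\Big),$$
and this is optimal in the senses of Theorem 3.1. With fast communication and small $b(P)$, the agents beat a rendezvous as soon as $r\gg\ell/n$. The lattice itself becomes connected only at $r=\ell/\sqrt n$.

## VI. Conclusions

For deterministic synchronous agents that know all the targets, we have characterized the time needed for assignment up to an absolute factor and an additive $O(r/v)$. It is the sum of the centralized travel time, the time needed to move the target set into a connected configuration, and a radio delay. The characterization holds instance by instance for certifying algorithms, and within one relocated agent of each instance for arbitrary algorithms.

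Several questions remain. Our constants are large, and we have not tried to reduce them. The short-message algorithm pays an additive $O(n\tau)$, which need not be optimal for a given formation. Finally, the agents use their common knowledge of $Q$ to agree on the tracks. We do not know whether a comparable bound holds under the consistent knowledge assumption of [1], where each agent knows only some of the targets.
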